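# A SHORT PROOF OF HALL'S THEOREM ON LEAST SQUARES CROSS-VALIDATION

Claude

*Autonomous unpublished manuscript*

We give a short proof of Hall's theorem that least squares cross-validation, applied to windows of order $n^{-1/5}$, asymptotically minimises the integrated square error of a univariate kernel density estimator. The density is assumed to have two bounded derivatives, the second of them square integrable. The kernel $K$ is a bounded symmetric density with finite variance, such that $zK(z)$ is absolutely continuous with square integrable derivative. These conditions are weaker than Hall's. The proof rests on two variance bounds and two integral identities.

*AMS subject classifications.* 62G07, 62G20.

*Key words and phrases.* Asymptotic optimality, cross-validation, integrated square error, kernel density estimation, $U$-statistic.

**1. Introduction.** Least squares cross-validation, due to Rudemo (1982) and Bowman (1984), is a standard way of letting the data choose the window of a density estimator. Its asymptotic optimality was first established by Hall (1983). The difficulty is that the chosen window is random, so the criterion must be approximated at all candidate windows at once. Hall did this by means of the strong approximation of Komlós, Major and Tusnády (1975), Gaussian maximal inequalities and a long fourth moment calculation for the Brownian bridge.

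Later proofs work directly with the sample. Stone (1984) split the error of the criterion into a linear term and a degenerate quadratic term, and used Poissonisation and moments of high order on a finite grid of windows. See Marron and Härdle (1986) for a related argument. Nolan and Pollard (1987) treated the same terms by chaining, within their theory of $U$-processes. These results go beyond Hall's, and beyond ours, in giving almost sure convergence without smoothness of the density. Dalelane (2005) avoided chaining by expanding the kernel in a wavelet basis and applying exponential inequalities to the basis statistics.

We retain Stone's splitting, which is an instance of the decomposition of Hoeffding (1948), and we share with Dalelane the idea of representing the kernel linearly. We write each of the two error terms as an integral over window sizes, the linear term from zero upwards and the quadratic term from infinity downwards. The supremum of each term is then bounded by a single integral, whose mean is controlled by a variance. No grid, entropy bound, exponential inequality or moment beyond the second is required.

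Bounding a function by the integral of its derivative is of course a classical device, and differentiation with respect to the window is not new in this subject. It is used by Hall and Marron (1987) in their second order theory. It also appears in the work of Lee, Ryu, Lee and Jeon (2026), who find the limit of the rescaled window chosen by cross-validation with a fixed number of folds, on a compact manifold.

To describe the problem we need some notation. Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\mathbb R)$, write $*$ for convolution, and put $g_h(x)=h^{-1}g(x/h)$. Let $X_1,\dots,X_n$, $n\ge2$, be independent with density $f$. The estimator with kernel $K$ and window $h$, and its leave-one-out versions, are

$$f_n(x)=n^{-1}\sum_{j}K_h(x-X_j),\qquad f_{ni}(x)=(n-1)^{-1}\sum_{j\ne i}K_h(x-X_j).$$

The integrated square error and its mean are $D_n(h)=\|f_n-f\|^2$ and $M_n(h)=E\{D_n(h)\}$, and the cross-validatory criterion is

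$$\alpha_n(h)=n^{-1}\sum_i\|f_{ni}\|^2-2n^{-1}\sum_i f_{ni}(X_i).$$

Our purpose is to show, under the conditions of Section 2, that minimising $\alpha_n$ over windows of order $n^{-1/5}$ does as well in the limit as using the best deterministic window of that order. The argument is self-contained.

**2. Results.** We impose the following conditions.

(2.1) *The density $f$ has two bounded derivatives on the real line.*

(2.2) *The kernel $K$ is a bounded symmetric density with finite second moment, and there is a square integrable function $L$ such that $zK(z)=\int_0^zL(u)\,du$ for all $z$.*

By (2.1), $f$ is Lipschitz and integrable, hence bounded and square integrable. Since $zK(z)$ is odd, we may and do take $L$ to be even.

Both conditions follow from those of Hall (1983). He assumes (2.1) throughout. His kernel is a bounded symmetric density with finite second moment, $K'$ bounded and $\int z^2|K'(z)|\,dz<\infty$, so that $L(z)=K(z)+zK'(z)$ is square integrable. We do not need his tail condition on the sampling distribution, the integrability of $f'$, the uniform continuity of $f''$, or the existence of $K''$.

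Fix $0<\varepsilon<\lambda<\infty$, and define

$$I_n=[\varepsilon n^{-1/5},\lambda n^{-1/5}],\qquad R=\|K\|^2,\qquad k=\tfrac12\int z^2K(z)\,dz,$$

$$A_n(h)=R(nh)^{-1}+\|K_h*f-f\|^2,\qquad c_n=\|f\|^2-2n^{-1}\sum_j f(X_j).$$

Note that $A_n(h)$ is not random, and that $c_n$ does not involve $h$.

THEOREM 1. *Under conditions* (2.1) *and* (2.2),

$$\sup_{h\in I_n}|D_n(h)-A_n(h)|=O_p(n^{-9/10})\tag{2.3}$$

*and*

$$\sup_{h\in I_n}|\alpha_n(h)-D_n(h)-c_n|=O_p(n^{-9/10}).\tag{2.4}$$

Result (2.4) is Hall's Theorem 1, with $O_p(n^{-9/10})$ in place of $o_p(n^{-4/5})$. Result (2.3) takes over the role of his auxiliary Theorems 2 and 3, which we neither use nor reprove.

Now suppose that $f''$ is square integrable, as Hall does for his optimality theorem. A density cannot be linear on the whole line, so $\|f''\|>0$. Therefore

$$\psi(t)=Rt^{-1}+k^2\|f''\|^2t^4$$

has a unique minimiser $\gamma$ on $(0,\infty)$, and $h^*=\gamma n^{-1/5}$ is the asymptotically optimal window. Let $\hat h$ be any measurable minimiser of $\alpha_n$ on $I_n$. A minimiser exists with probability one, because the observations are distinct and $K$ is continuous away from the origin, which makes $\alpha_n$ continuous. The next theorem is Hall's main result, comprising his (2.2) and (2.12).

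THEOREM 2. *Assume* (2.1) *and* (2.2), *that $f''$ is square integrable, and that $\varepsilon<\gamma<\lambda$. Then*

$$D_n(\hat h)/M_n(h^*)\to1\qquad\text{and}\qquad \hat h/h^*\to1$$

*in probability as $n\to\infty$.*

To deduce this from Theorem 1 we use the classical formulae

$$\sup_{h>0}|M_n(h)-A_n(h)|\le n^{-1}\|f\|^2,\qquad \|K_h*f-f\|^2=h^4k^2\|f''\|^2+o(h^4)\quad(h\to0);\tag{2.5}$$

compare Rosenblatt (1971). They are verified at the end of Section 3. By (2.3)–(2.5), each of the functions

$$n^{4/5}\{\alpha_n(tn^{-1/5})-c_n\},\qquad n^{4/5}D_n(tn^{-1/5}),\qquad n^{4/5}M_n(tn^{-1/5})$$

converges to $\psi(t)$ uniformly in $t\in[\varepsilon,\lambda]$, in probability. The first is minimised by $\hat t=n^{1/5}\hat h$, and so

$$\psi(\gamma)\le\psi(\hat t)\le\psi(\gamma)+o_p(1).$$

Since $\psi$ is continuous on $[\varepsilon,\lambda]$ and has no minimiser other than $\gamma$, it follows that $\hat t\to\gamma$ in probability. That is, $\hat h/h^*\to1$. Convergence of the second and third functions now shows that $n^{4/5}D_n(\hat h)$ and $n^{4/5}M_n(h^*)$ have the same limit $\psi(\gamma)>0$. This proves Theorem 2.

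**3. Proofs.**

PROOF OF THEOREM 1. For bounded $g$, define

$$S(g)=n^{-1}\sum_i g(X_i)-\langle g,f\rangle .$$

For even, square integrable $g$, put

$$\bar g(x,y)=g(x-y)-(g*f)(x)-(g*f)(y)+\langle g*f,f\rangle,$$

and let $V(g)$ and $U(g)$ be the averages of $g(X_i-X_j)$ and $\bar g(X_i,X_j)$, respectively, over all pairs $i\ne j$. These definitions give Hoeffding's decomposition,

$$V(g)=\langle g*f,f\rangle+2S(g*f)+U(g).\tag{3.1}$$

All the probability theory that we need is contained in the following lemma, proved below.

LEMMA. *Suppose that $f$ satisfies* (2.1) *and that the kernel $G$ satisfies* (2.2). *There is a constant $C$, depending only on $f$ and $G$, such that for all $a,b>0$ and $n\ge2$,*

$$E\Big\{\sup_{0<h\le b}|S(G_h*f-f)|\Big\}\le Cb^2n^{-1/2},\qquad E\Big\{\sup_{h\ge a}|U(G_h)|\Big\}\le Ca^{-1/2}n^{-1}.$$

We apply the lemma to $K$ and to $H=K*K$. The latter is a bounded symmetric density with finite second moment. It satisfies (2.2) because

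$$zH(z)=2\int(z-u)K(z-u)K(u)\,du=\int_0^z2(K*L)(v)\,dv$$

and $\|K*L\|\le\|L\|$. (The first equality comes from writing $z=(z-u)+u$, and the second from Fubini's theorem and $\int uK^2(u)\,du=0$.)

Take $a=\varepsilon n^{-1/5}$ and $b=\lambda n^{-1/5}$, so that both bounds in the lemma are of order $n^{-9/10}$. Let $\approx$ denote equality up to a term which is $O_p(n^{-9/10})$ uniformly in $h\in I_n$. The lemma and (3.1) give

$$S(G_h*f)\approx S(f),\qquad V(G_h)\approx\langle G_h*f,f\rangle+2S(f),\qquad G=K\text{ or }H.\tag{3.2}$$

Here $\langle H_h*f,f\rangle=\|K_h*f\|^2\le\|f\|^2$. In particular, $V(H_h)=O_p(1)$ uniformly in $h\in I_n$.

Next expand the squares in $D_n$ and $\alpha_n$, using $\int K_h(x-X_i)K_h(x-X_j)\,dx=H_h(X_i-X_j)$ and $H(0)=R$. Each pair of distinct observations belongs to $n-2$ of the leave-one-out samples, and so we have the exact formulae

$$D_n(h)=\frac{R}{nh}+\frac{n-1}{n}V(H_h)-2\langle K_h*f,f\rangle-2S(K_h*f)+\|f\|^2,\tag{3.3}$$

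$$\alpha_n(h)=\frac{R}{(n-1)h}+\frac{n-2}{n-1}V(H_h)-2V(K_h).\tag{3.4}$$

Replacing the coefficients of $V(H_h)$ by $1$, and $R/\{(n-1)h\}$ by $R/(nh)$, introduces an error of only $O_p(n^{-1})$. Substituting (3.2), we obtain

$$D_n(h)\approx \frac{R}{nh}+\|K_h*f\|^2-2\langle K_h*f,f\rangle+\|f\|^2=A_n(h),$$

$$\alpha_n(h)\approx \frac{R}{nh}+\|K_h*f\|^2-2\langle K_h*f,f\rangle-2S(f)=A_n(h)+c_n .$$

Results (2.3) and (2.4) follow. ∎

PROOF OF THE LEMMA. We begin with the two variance bounds. Clearly $E\{S(g)^2\}\le n^{-1}\sup g^2$. Also, $E\{\bar g(x,X_1)\}=0$ for every $x$. Hence the terms of $U(g)$ belonging to different unordered pairs are uncorrelated, and $\bar g(X_1,X_2)$ is orthogonal to $g(X_1-X_2)-\bar g(X_1,X_2)$. The density of $X_1-X_2$ is at most $\|f\|^2$, by the Cauchy–Schwarz inequality, and so

$$E\{U(g)^2\}=\frac{2E\{\bar g(X_1,X_2)^2\}}{n(n-1)}\le\frac{2E\{g(X_1-X_2)^2\}}{n(n-1)}\le\frac{4\|f\|^2\|g\|^2}{n^2}.$$

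Consequently

$$E|S(g)|\le n^{-1/2}\sup|g|,\qquad E|U(g)|\le 2n^{-1}\|f\|\,\|g\|.\tag{3.5}$$

For the linear term, the symmetry of $G$ and Taylor's formula give

$$(G_h*f-f)(x)=\int_0^h(h-s)\,q(x,s)\,ds,\qquad q(x,s)=\int z^2G(z)f''(x+sz)\,dz.\tag{3.6}$$

The function $q$ is bounded by $C_1=\sup|f''|\int z^2G(z)\,dz$, so $S$ may be taken under the integral sign. By (3.5),

$$E\Big\{\sup_{0<h\le b}|S(G_h*f-f)|\Big\}\le b\int_0^bE|S\{q(\cdot,s)\}|\,ds\le C_1b^2n^{-1/2}.$$

For the quadratic term, let $L$ be the even function associated with $G$ by (2.2). For $x\neq0$, the substitution $z=x/s$ gives

$$\int_h^\infty L_s(x)\,\frac{ds}{s}=\frac1x\int_0^{x/h}L(z)\,dz=G_h(x).\tag{3.7}$$

Now $\|L_s\|=s^{-1/2}\|L\|$, and so $|L_s|*f\le s^{-1/2}\|L\|\,\|f\|$ everywhere. Fubini's theorem therefore allows us to convolve (3.7) with $f$, and then to integrate the result against $f$. Thus, whenever the observations are distinct,

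$$U(G_h)=\int_h^\infty U(L_s)\,\frac{ds}{s}\qquad\text{for all }h>0 .$$

By (3.5) again,

$$E\Big\{\sup_{h\ge a}|U(G_h)|\Big\}\le\int_a^\infty E|U(L_s)|\,\frac{ds}{s}\le\frac{2\|f\|\,\|L\|}{n}\int_a^\infty s^{-3/2}\,ds=\frac{4\|f\|\,\|L\|}{n\,a^{1/2}}.\qquad∎$$

PROOF OF (2.5). Taking expectations in (3.3) gives $M_n(h)=A_n(h)-n^{-1}\|K_h*f\|^2$, which proves the first part. For the second, take $G=K$ in (3.6). Minkowski's inequality, continuity of translation in $L^2$ and dominated convergence show that

$$\|q(\cdot,s)-2kf''\|\le\int z^2K(z)\,\|f''(\cdot+sz)-f''\|\,dz\to0$$

as $s\to0$. Since $\int_0^h(h-s)\,ds=h^2/2$, it follows from (3.6) that $\|K_h*f-f-h^2kf''\|=o(h^2)$, as required. ∎
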